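\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.1in]{geometry}
\usepackage{mathpazo}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\VV}{\textup{vert}}
\newcommand{\conv}{\textup{conv}}
\newcommand{\xc}{\textup{xc}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}

\title{On extended formulations for $k$ distinct vertices of binary polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the convex hull of all selections of $k$ pairwise distinct vertices, one from each of $k$ binary polytopes in $\RR^m$. We prove that its extension complexity exceeds that of the given polytopes by a factor of at most $k^{O(\log^2m)}$. Hence, whenever a binary problem has a compact linear formulation, the sum of its $k$ best solutions has an exact one of quasi--polynomial size. For unit hypercubes, and more generally for polytopes given by acyclic networks, we obtain explicit formulations of polynomial size. This settles the question of whether the binary all--different polytope has a compact formulation. We also show that a factor of $k^{\Omega(\log m)}$ is unavoidable for constructions that, like our general one, accept arbitrary mixed--binary polytopes as black boxes. The results apply to joint chance constraints with exponentially many scenarios.
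\end{abstract}

\section{Introduction}

A polynomial algorithm for optimizing over a binary polytope $Q\subseteq\RR^m$ can be turned into one that lists its $k$ best vertices \cite{lawler}. Is there a similar principle for linear programming (LP) formulations? That is, does a small formulation for one solution yield a small formulation for $k$ distinct solutions? The algorithm does not decide the matter, since tractable polytopes may need formulations of exponential size \cite{rothvoss}.

The question arises in the work of Angulo \cite{angulo} on chance constraints whose scenarios are the vertices of $Q$. There, a decision $x\in\RR^n$ must satisfy
\begin{equation}\label{chance}
x^\top(\bar a+Az)\geq b\quad\textrm{for all but at most $k-1$ vectors } z\in\VV(Q).
\end{equation}
If $\sigma_k(x)$ is the sum of the $k$ smallest left--hand sides, then \eqref{chance} reads $\sigma_k(x)-\sigma_{k-1}(x)\geq b$. To represent $\sigma_k$, one needs a formulation for $\conv(Y_{k,Q})$, where $Y_{k,Q}$ is the set of sums of $k$ distinct vertices of $Q$. A formulation of size $O(k^2m)$ is given in \cite{angulo} for $Q=[0,1]^m$. For other polytopes, and for joint constraints, that paper relies on separation, and it remarks that a compact representation for general $Q$ might not exist.

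We work with the finer object in which the $k$ vertices are kept apart and may come from different polytopes:
$$D(Q_1,\ldots,Q_k):=\conv\left\{(z_1,\ldots,z_k):\ z_i\in\VV(Q_i),\ z_i\neq z_{i'}\textrm{ for }i\neq i'\right\}.$$
Clearly, $\conv(Y_{k,Q})$ is a linear image of $D(Q,\ldots,Q)$.

\begin{example}\label{alldiff}
If every $Q_i$ is $[0,1]^m$, we obtain the binary all--different polytope, introduced by Lee \cite{lee} in connection with coloring; see also \cite{leemargot}. The existence of a formulation of size polynomial in $k$ and $m$ is recorded as unknown in \cite[Section~3.1]{angulo}.
\end{example}

Angulo, Ahmed, Dey and Kaibel \cite{forbidden} showed that linear optimization over $D(Q_1,\ldots,Q_k)$ is polynomial when the $Q_i$ are tractable. They also gave small formulations for a binary polytope with a \emph{fixed} list of vertices removed. In $D$, however, the list that each vertex must avoid is itself variable. Compact formulations are known for binary matrices with lexicographically sorted rows \cite{kaibelloos}, but sorting is not available when the rows have different costs or constraints. The only general bound we are aware of is the obvious one: enumerating the decision trees that tell $k$ vectors apart writes $D$ as the convex hull of $(km)^{O(k)}$ products of faces.

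Let $\xc(P)$ be the least number of inequalities in a linear system that projects onto $P$. Our results are the following:
\begin{itemize}
\item For arbitrary binary polytopes, we prove (Theorem~\ref{main}) that
$$\xc\big(D(Q_1,\ldots,Q_k)\big)\leq k^{O(\log^2m)}\Big(1+\max_i\xc(Q_i)\Big).$$
Thus the $k$ best assignments, spanning trees or arborescences are all captured by exact LPs of quasi--polynomial size. The formulation couples copies of the $Q_i$ through a system that does not depend on them, and the $Q_i$ may have additional continuous coordinates.
\item For polytopes given by paths in acyclic networks, we give an explicit polynomial formulation (Theorem~\ref{paths}). For Example~\ref{alldiff}, its size is $O(k^5m^3)$.
\item Every construction with the generality of the first one needs $k^{\Omega(\log m)}$ copies (Theorem~\ref{lower}). Among such constructions, quasi--polynomial growth is therefore the correct answer.
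\end{itemize}

Several of our tools come from earlier work. The passage from communication protocols to formulations is due to Yannakakis \cite{yannakakis} and, for randomized protocols, to Faenza et al.\ \cite{faenza}. Protocols that find a coordinate where two vectors differ go back to Karchmer and Wigderson \cite{kw}. They were linked to nonnegative rank by Hrube\v{s} \cite{hrubes}, and that link led Fiorini, Huynh and Weltge \cite{fhw} to a procedure that also uses a given polytope as a black box. Perfect hashing was applied to extended formulations by Kaibel, Pashkovich and Theis \cite{kpt}. Finally, we borrow the idea of subsampling at all scales and then recovering a sparse difference from Jowhari, Sa\u{g}lam and Tardos \cite{jst}; see also \cite{kapralov}. Such sketches make errors, and a protocol with errors gives no factorization by itself. Our main step is to absorb the errors exactly.

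Section~\ref{approach} reduces the problem to the factorization of one matrix. Section~\ref{formulations} contains the formulations, and Section~\ref{limits} the lower bound. We return to chance constraints in Section~\ref{extensions} and list what remains open in Section~\ref{conclusions}.

\section{The approach}\label{approach}

Throughout, $m\geq2$ and $2\leq k\leq2^m$. Logarithms are binary, and $[\,\cdot\,]$ is the indicator of a statement. Let $\cT$ be the set of all $k$--tuples of vectors in $\{0,1\}^m$, and let $\cZ\subseteq\cT$ consist of those with pairwise distinct entries. We allow continuous coordinates, as they are needed in Section~\ref{extensions}.

\begin{assumption}\label{mixed}
Each $Q_i$ is a nonempty polytope in $\RR^m\times\RR^s$, where $s\geq0$, and every vertex $y=(z,f)$ of $Q_i$ has $z\in\{0,1\}^m$.
\end{assumption}

From now on,
$$D=D(Q_1,\ldots,Q_k):=\conv\left\{(y_1,\ldots,y_k):\ y_i=(z_i,f_i)\in Q_i,\ (z_1,\ldots,z_k)\in\cZ\right\}.$$
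A point of $Q_i$ with binary $z$ is a convex combination of vertices with the same $z$. Hence we may equally require $y_i\in\VV(Q_i)$ in this definition.

A \emph{template} for $(k,m,s)$ consists of a finite set $I$, partitioned as $I_1\cup\dots\cup I_k$, and a polyhedron $W$, with the following property. For all $Q_1,\ldots,Q_k$ satisfying Assumption~\ref{mixed}, the system
\begin{equation}\label{template}
(y,\lambda,\hat y)\in W,\qquad \lambda_\alpha\geq0,\quad \hat y_\alpha\in\lambda_\alpha Q_i\qquad\forall\, 1\leq i\leq k,\ \alpha\in I_i
\end{equation}
projects onto $D$ in the variables $y=(y_1,\ldots,y_k)$. Each $\alpha$ stands for one scaled copy of a polytope, as in disjunctive programming \cite{balas}. Homogenizing formulations of the $Q_i$ gives
\begin{equation}\label{size}
\xc(D)\leq\xc(W)+|I|\Big(1+\max_i\xc(Q_i)\Big).
\end{equation}

We begin by showing that every valid inequality for $D$ is explained by prices on at most $k$ binary vectors. This is the dual side of the matching model in \cite[Theorem~24]{forbidden}.

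\begin{proposition}\label{prices}
Let $\sum_ic_i^\top y_i\geq\gamma$ be valid for $D$, which may be empty. Then there are $T=(v_1,\ldots,v_k)\in\cT$, $p\in\RR^k_+$ and $\pi\in\RR^k$ such that $\sum_i\pi_i-\sum_hp_h\geq\gamma$ and
$$c_i^\top y+\sum_{h=1}^kp_h[z=v_h]\geq\pi_i\qquad\forall\, 1\leq i\leq k,\ y=(z,f)\in\VV(Q_i).$$
\end{proposition}

\begin{proof}
Join $i$ to $z\in\{0,1\}^m$ if $Q_i$ has a vertex $y=(z,f)$, and let the cost of this edge be the least $c_i^\top y$ over such vertices. Suppose that some matching covers $\{1,\ldots,k\}$. The cheapest one costs at least $\gamma$ and is optimal for the bipartite matching LP. Take an optimal dual solution, with multipliers $\pi_i$ for the indices and nonnegative prices for the vectors. By complementary slackness, only the $k$ matched vectors can have a positive price, and we let $T$ list them.

If there is no such matching, Hall's theorem gives a set $S$ of indices with fewer than $|S|$ neighbors. Give each neighbor the price $M$, complete $T$ with entries of price zero, and set $\pi_i=\min_{y\in Q_i}c_i^\top y+M[i\in S]$. All conditions hold for large $M$.
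\end{proof}

The functions $[z=v_h]$ are not affine, so the inequalities in Proposition~\ref{prices} are not linear inequalities for $Q_i$. We will replace them by affine upper bounds such as $[z_j=v_{hj}]$, which we identify with $z_j$ or $1-z_j$. This replacement loses nothing at $z$ if $z$ and $v_h$ differ in coordinate $j$. The next result states what is needed from the choice of these bounds.

Recall that the nonnegative rank of a nonnegative matrix is the least number of nonnegative rank--one matrices that add up to it. For an affine function $L(y)=c^\top y+c_0$, we write $\hat L(\lambda,\hat y):=c^\top\hat y+c_0\lambda$.

\begin{proposition}\label{reduction}
Let $I=I_1\cup\dots\cup I_k$ be a partition of a finite set. For $\alpha\in I$, $Z=(z_1,\ldots,z_k)\in\cZ$, $T=(v_1,\ldots,v_k)\in\cT$ and $1\leq h\leq k$, let $\lambda_\alpha(Z),\chi_\alpha(T)\geq0$, and let $\psi_{\alpha,T,h}$ be an affine function that is nonnegative on $[0,1]^m$ and equals $1$ at $v_h$. Suppose that
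\begin{equation}\label{unity}
\sum_{\alpha\in I_i}\lambda_\alpha(Z)\chi_\alpha(T)=1\qquad\forall\, i,Z,T,
\end{equation}
and that the matrix
\begin{equation}\label{Rdef}
R\big(Z;(T,h)\big):=1-\sum_{i=1}^k\sum_{\alpha\in I_i}\lambda_\alpha(Z)\chi_\alpha(T)\,\psi_{\alpha,T,h}(z_i)
\end{equation}
is nonnegative and has nonnegative rank at most $N$. Then, for every $s$, there is a template with index set $I$ and $\xc(W)\leq N$.
\end{proposition}

\begin{proof}
Write $R(Z;(T,h))=w(Z)^\top w'(T,h)$ with $w(Z),w'(T,h)\in\RR^N_+$. Given $Z\in\cZ$ and arbitrary $f_1,\ldots,f_k\in\RR^s$, define a \emph{lifted point} $(y,\lambda,\hat y,w)$ by
$$y_i=(z_i,f_i),\qquad\lambda_\alpha=\lambda_\alpha(Z),\qquad\hat y_\alpha=\lambda_\alpha(Z)y_i\ \ (\alpha\in I_i),\qquad w=w(Z).$$
Intersect the affine hull of all lifted points with $\{w\geq0\}$ and project out $w$. The resulting polyhedron $W$ has $\xc(W)\leq N$ and does not depend on the $Q_i$. The lifted points show that the projection of \eqref{template} contains $D$.

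Conversely, let $\sum_ic_i^\top y_i\geq\gamma$ be valid for $D$, and take $T,p,\pi$ from Proposition~\ref{prices}. For $\alpha\in I_i$, the affine function
$$L_\alpha(z,f):=c_i^\top(z,f)-\pi_i+\sum_hp_h\psi_{\alpha,T,h}(z)$$
is nonnegative at the vertices of $Q_i$, and hence on $Q_i$. By \eqref{unity} and \eqref{Rdef}, every lifted point satisfies the affine equation
$$\sum_ic_i^\top y_i-\sum_i\pi_i+\sum_hp_h=\sum_{\alpha\in I}\chi_\alpha(T)\hat L_\alpha(\lambda_\alpha,\hat y_\alpha)+\sum_hp_h\,w^\top w'(T,h).$$
The equation thus holds on their affine hull. Under \eqref{template} and $w\geq0$, its right--hand side is nonnegative, so $\sum_ic_i^\top y_i\geq\gamma$.
\end{proof}

\section{Polynomial and quasi--polynomial formulations}\label{formulations}

We first treat a class of polytopes for which hashing can be carried out inside the formulation. We then turn to the general case.

\subsection{Representing $D$ with path polytopes}

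Consider an acyclic digraph with a source and a sink, in which each arc $e$ has a label $(\zeta_e,f_e)\in\ZZ^m\times\RR^s$. Suppose that the $\zeta_e$ add up to a binary vector along every source--sink path. We call the convex hull of the label sums of these paths a \emph{path polytope}. The hypercube is a path polytope with $2m$ arcs. Other examples come from cardinality constraints, knapsacks with small coefficients and ordered binary decision diagrams.

\begin{theorem}\label{paths}
If $Q_1,\ldots,Q_k$ are path polytopes with $N\geq1$ arcs in total, then $D$ has an explicit extended formulation with $O(k^4m^2N)$ inequalities. In particular, the binary all--different polytope has extension complexity $O(k^5m^3)$.
\end{theorem}

\begin{proof}
Take a prime $q$ with $m\binom k2<q\leq2m\binom k2$. For $r\in\FF_q$, let $h_r(z):=\sum_{j=1}^mz_jr^{j-1}\in\FF_q$. Two distinct binary vectors have the same value for at most $m-1$ choices of $r$. Hence a tuple in $\cT$ belongs to $\cZ$ if and only if some $h_r$ takes $k$ distinct values on it.

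For each $r$ and $i$, build a network with nodes $(u,a)$, where $u$ is a node of the $i$--th digraph and $a\in\FF_q$. An arc $e=(u,u')$ gives rise to the arcs $(u,a)\to(u',a+h_r(\zeta_e))$, with flow variables $w^{r,i}_{e,a}\geq0$. We impose the following linear constraints:
\begin{itemize}
\item $\lambda_r\geq0$ for all $r$, and $\sum_r\lambda_r=1$.
\item For all $r$ and $i$, the vector $w^{r,i}$ is a flow of value $\lambda_r$ from $(\textrm{source},0)$ to the nodes $(\textrm{sink},a)$, $a\in\FF_q$.
\item For all $r$ and $a$, the flows $w^{r,1},\ldots,w^{r,k}$ deliver a total of at most $\lambda_r$ to their nodes $(\textrm{sink},a)$.
\item For all $i$, we have $y_i=\sum_{r,e,a}w^{r,i}_{e,a}(\zeta_e,f_e)$.
\end{itemize}
Fix $r$ and set $\lambda_r=1$. Route the $k$ nodes $(\textrm{sink},a)$ through one arc of capacity one into a common terminal. The second and third constraints then describe a single acyclic flow problem with integer data, so they define an integral polytope. Its integer points are the choices of one path per digraph with distinct values of $h_r$. For general $\lambda_r$ this polytope is scaled by $\lambda_r$, and $\lambda_r=0$ forces zero flow. The whole system therefore projects onto the convex hull of these choices over all $r$, which is $D$.
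\end{proof}

\subsection{Representing $D$ with arbitrary binary polytopes}

The preceding proof describes the vertices of $Q_i$ that have a given hash value. We have no such description for a general polytope. Our main result does without it.

\begin{theorem}\label{main}
For all $k$, $m$ and $s$, there is a template in which $|I|$ and $\xc(W)$ are at most $k^{O(\log^2m)}$, with an absolute implied constant. Consequently, under Assumption~\ref{mixed},
$$\xc(D)\leq k^{O(\log^2m)}\Big(1+\max_i\xc(Q_i)\Big).$$
\end{theorem}

The binary condition cannot be dropped. By \cite[Theorem~9]{forbidden}, removing one vertex $v$ from a general polytope $P$ can raise its extension complexity from polynomial to exponential. The analogous statement thus fails for the pair $P,\{v\}$.

The proof occupies the rest of this section. A template for a larger $m$ gives one for a smaller $m$ by fixing the extra coordinates at zero. We may therefore assume $m=2^d$, and we index the coordinates by $J:=\{0,1\}^d$ in lexicographic order. For $u\in\{0,1\}^J$ and $B\subseteq J$, let $u|_B$ agree with $u$ on $B$ and vanish elsewhere. We write $\oplus$ for addition modulo two. Set
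$$t:=\lceil12\ln(2k^2)\rceil,\qquad K:=(d+1)m^t+km(m+1),$$
and let $q$ be the least power of two with
\begin{equation}\label{qdef}
q\geq4dk^2K.
\end{equation}
Then $\log q=O(\log k\log m)$, so $q^{O(d)}=k^{O(\log^2m)}$. For a \emph{seed} $r\in\FF_q^d$, the \emph{fingerprint} of $u$ is
$$\phi_r(u):=\sum_{j\in J}u_j\,r_1^{j_1}\cdots r_d^{j_d}\in\FF_q.$$
As $\FF_q$ has characteristic two, $\phi_r(u\oplus u')=\phi_r(u)+\phi_r(u')$.

Call a matrix \emph{cheap} if it is nonnegative and has nonnegative rank $q^{O(d)}$. This property is preserved by repeating rows or columns, by scaling rows with nonnegative numbers, by sums of $q^{O(d)}$ matrices, and by the entrywise product of two matrices. These operations will be nested only a bounded number of times. Moreover, a $0/1$ matrix is cheap if a deterministic protocol with $O(d\log q)$ bits computes it, when one player knows the row and the other the column. Indeed, the inputs that lead to a given transcript form a product set. Below, all products of matrices are entrywise, and scalars stand for constant matrices.

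By the Schwartz--Zippel lemma \cite{schwartz,zippel}, two distinct vectors have equal fingerprints with probability at most $d/q$. We show that the slack in this bound is cheap, once a coordinate that distinguishes the vectors is given.

\begin{proposition}\label{sz}
For each $j\in J$, the matrix
$$M_j(u,u'):=[u_j\neq u'_j]\left(\frac dq-\PP_r\big(\phi_r(u)=\phi_r(u')\big)\right),$$
where $r$ is uniform on $\FF_q^d$, is nonnegative and has nonnegative rank at most $2dq^{d+1}$.
\end{proposition}

\begin{proof}
For $0\leq a\leq d$, define
$$P_a(r_1,\ldots,r_a):=\sum_{j'\in J:\ j'_b=j_b\ \forall b>a}(u_{j'}+u'_{j'})\,r_1^{j'_1}\cdots r_a^{j'_a}\in\FF_q,\qquad\varepsilon_a:=\PP_r(P_a=0).$$
Then $\varepsilon_d$ is the collision probability, and $\varepsilon_0=0$ if $u_j\neq u'_j$. Hence
$$M_j=[u_j\neq u'_j]\sum_{a=1}^d\left(\frac1q+\varepsilon_{a-1}-\varepsilon_a\right).$$
Write $P_a=G_0+r_aG_1$, where $G_0$ and $G_1$ involve only $r_1,\ldots,r_{a-1}$. Since $G_{j_a}=P_{a-1}$,
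$$\frac1q+\varepsilon_{a-1}-\varepsilon_a=\EE_{r_1,\ldots,r_{a-1}}\left(\frac1q+[G_{j_a}=0]-\PP_{r_a}(G_0+r_aG_1=0)\right).$$
The expression inside the expectation is nonnegative. This is clear if $G_{j_a}=0$, and otherwise $G_0+r_aG_1$ has at most one root $r_a$. For fixed $r_1,\ldots,r_{a-1}$, the expression depends on $u$ only through the contributions of $u$ to $G_0$ and $G_1$. As a matrix, it therefore has at most $q^2$ distinct rows, and its nonnegative rank is at most $q^2$. There are at most $dq^{d-1}$ such matrices, and $[u_j\neq u'_j]$ has nonnegative rank two.
\end{proof}

We also need subsets on which the differences within a tuple are sparse but nonzero. A sequence $B_0=J,B_1,\ldots,B_d$ of subsets of $J$ \emph{suits} $Z\in\cZ$ if, for all $i\neq i'$, there is an $a$ such that $(z_i\oplus z_{i'})|_{B_a}$ has between $1$ and $t$ ones.

\begin{proposition}\label{buckets}
There are $km+1$ sequences such that every $Z\in\cZ$ is suited by one of them.
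\end{proposition}

\begin{proof}
Put each coordinate in $B_a$ independently with probability $2^{-a}$. Consider two vectors at Hamming distance $\Delta\geq1$. If $\Delta\leq t$, then $a=0$ works. Otherwise, choose $a$ with $t/4<\Delta2^{-a}\leq t/2$, and note that $1\leq a\leq d$. The set $B_a$ contains none of the differing coordinates with probability at most $e^{-t/4}$. By Chernoff's bound, it contains more than $t$ of them with probability at most $e^{-t/12}$. Thus a random sequence fails to suit a given $Z$ with probability at most $2\binom k2e^{-t/12}\leq1/2$. Since $|\cZ|\leq2^{km}$, a list of $km+1$ independent sequences works with positive probability.
\end{proof}

\subsection{Choosing the affine bounds}\label{protocol}

Assign to each $Z\in\cZ$ a sequence from Proposition~\ref{buckets} that suits it. Let $\Xi_a$ be the set of binary vectors supported on $B_a$ that have between $1$ and $t$ ones, so $|\Xi_a|\leq m^t$. A seed $r$ is \emph{good} for $Z$ if, for all $i\neq i'$,
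\begin{subequations}
\begin{eqnarray}
&&\phi_r(z_i)\neq\phi_r(z_{i'}),\label{good1}\\
&&\phi_r\big((z_i\oplus z_{i'})|_{B_a}\big)=\phi_r(\xi)\ \Longrightarrow\ (z_i\oplus z_{i'})|_{B_a}=\xi\qquad\forall\, a,\ \xi\in\Xi_a.\label{good2}
\end{eqnarray}
\end{subequations}
These conditions exclude at most $k^2K$ collisions between distinct vectors. By Proposition~\ref{sz} and \eqref{qdef}, at least half of the seeds are good. Let $\mu_Z$ be the uniform distribution on the good seeds, so that $\mu_Z(r)\leq2q^{-d}$.

We now describe a protocol in which Alice holds $Z\in\cZ$ and Bob holds $T\in\cT$. It is run for a given index $i$ and seed $r$, and we abbreviate $z=z_i$ and $\phi=\phi_r$. Bob's aim is to find, for all entries of $T$ at once, coordinates where they differ from $z$.

\emph{First stage.} Alice sends the index of her sequence and the fingerprints $\phi(z|_{B_a})$ for $0\leq a\leq d$.

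\emph{Second stage.} Let $J_l$ be the set of the first $l$ coordinates. Say that $l$ is \emph{matched} if $\phi(z|_{J_l})=\phi(v|_{J_l})$ for some $v$ in $T$. The players can test this with $\log q+1$ bits, and $l=0$ is always matched. If $m$ is matched, Bob sets $C:=J$ and lets $g$ be the first matching entry of $T$.

Otherwise, the players find by bisection an $l$ such that $l-1$ is matched and $l$ is not. Let $v'$ be the first entry of $T$ that matches at $l-1$. It differs from $z$ in the $l$--th coordinate, as $l$ would be matched otherwise. Bob sets $C:=J_l$ and obtains $g$ from $v'|_C$ by flipping that coordinate.

In both cases, $(C,g)$ is one of $k(m+1)$ pairs determined by $T$, and
\begin{equation}\label{guess}
\phi(z|_C)=\phi(g),\qquad v|_C\neq g\ \textrm{ for every $v$ in $T$ with }\phi(v)\neq\phi(z).
\end{equation}

The communication ends here, after $O(d\log q)$ bits. For each entry $v=v_h$ of $T$, Bob follows the first of these rules that applies:
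\begin{enumerate}
\item[(i)] If $\phi(v)=\phi(z)$, he selects no coordinate.
\item[(ii)] If $\phi(z|_{B_a})=\phi(v|_{B_a}\oplus\xi)$ for some $a$ and $\xi\in\Xi_a$, he takes the first such pair $(a,\xi)$ in a fixed order, and selects the first $j$ with $\xi_j=1$.
\item[(iii)] He selects the first $j\in C$ with $v_j\neq g_j$, which exists by \eqref{guess}.
\end{enumerate}
We say that an \emph{error} occurs for $v$ if a coordinate $j$ is selected and $z_j=v_j$. With a good seed, rule (ii) prevents errors when $v$ is an entry of $Z$. Rule (iii) keeps them rare for the remaining vectors.

Let $I_i$ be the set of triples $\alpha=(i,r,\textrm{transcript})$. Then $|I|=q^{O(d)}$. Let $\lambda_\alpha(Z)$ equal $\mu_Z(r)$ if Alice's messages in the transcript are those she would send on input $Z$, and zero otherwise. Let $\chi_\alpha(T)$ be the indicator that Bob's messages are those he would send on input $T$. For given $i,r,Z,T$, exactly one transcript is consistent with both players, so \eqref{unity} holds. Finally, put $\psi_{\alpha,T,h}(u):=[u_j=v_{hj}]$ if $\chi_\alpha(T)=1$ and Bob selects $j$ for $v_h$, and put $\psi_{\alpha,T,h}:=1$ in all other cases.

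\subsection{Absorbing the errors and completing the formulation}

\begin{proof}[Proof of Theorem~\ref{main}]
By Proposition~\ref{reduction} and \eqref{size}, it suffices to prove that the matrix $R$ in \eqref{Rdef} is cheap. We split its rows into $km+1$ groups according to their assigned sequence and treat one group at a time. Thus $B_0,\ldots,B_d$ are fixed. For a column $(T,h)$, write $v=v_h$.

Let $E_{i,r}$ be the indicator that the run with index $i$ and seed $r$ gives an error for $v$. Define
$$H_i:=\sum_r\mu_Z(r)[\phi_r(z_i)=\phi_r(v)],\qquad U:=1-\sum_iH_i,\qquad E:=\sum_{i,r}\mu_Z(r)E_{i,r}.$$
Then $R=U-E$. We use the identity
\begin{equation}\label{key}
U-E=2\,U\left(\tfrac12-E\right)+2\,E\left(U-\tfrac12\right)
\end{equation}
and show that $U$, $\frac12-E$ and $E(U-\frac12)$ are cheap.

We first adapt Proposition~\ref{sz} to $\mu_Z$. If $u$ is determined by the row and $u'$ by the column, then for each $j$,
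\begin{equation}\label{star}
[u_j\neq u'_j]\left(\frac{2d}q-\sum_r\mu_Z(r)[\phi_r(u)=\phi_r(u')]\right)\quad\textrm{is cheap.}
\end{equation}
Indeed, this matrix equals
$$2M_j(u,u')+\sum_r\big(2q^{-d}-\mu_Z(r)\big)[u_j\neq u'_j][\phi_r(u)=\phi_r(u')],$$
and the coefficients in the sum are nonnegative and depend on the row only.

\medskip\noindent\emph{The matrix $U$.} By \eqref{good1},
$$U=\sum_r\mu_Z(r)\big[\phi_r(v)\notin\{\phi_r(z_1),\ldots,\phi_r(z_k)\}\big].$$
Alice can evaluate each indicator once Bob sends $\phi_r(v)$. Hence $U$ is cheap.

\medskip\noindent\emph{The matrix $\frac12-E$.} When Bob selects $j$, he relies on a triple $(C_\tau,g_\tau,j_\tau)$. It is $(B_a,v|_{B_a}\oplus\xi,j)$ under rule (ii), and $(C,g,j)$ under rule (iii). In the first case, the index $\tau$ records $(a,\xi)$. In the second, it records $j$, the outcome of the second stage (either $m$ is matched, or the value of $l$), and the position in $T$ of the entry that defines $g$. There are at most $K$ indices. The set $C_\tau$ and the coordinate $j_\tau\in C_\tau$ depend only on $\tau$, while $g_\tau$ also depends on the column. Let
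$$Y_{i,r,\tau}:=[z_{ij_\tau}\neq(g_\tau)_{j_\tau}]\,[\phi_r(z_i|_{C_\tau})=\phi_r(g_\tau)].$$
Adding $\frac{2d}q[z_{ij_\tau}=(g_\tau)_{j_\tau}]$ to \eqref{star}, taken with $u=z_i|_{C_\tau}$ and $u'=g_\tau$, shows that $\frac{2d}q-\sum_r\mu_Z(r)Y_{i,r,\tau}$ is cheap.

Split $E_{i,r}=\sum_\tau E_{i,r,\tau}$ according to the triple used. This triple always satisfies $\phi_r(z_i|_{C_\tau})=\phi_r(g_\tau)$ and $(g_\tau)_{j_\tau}\neq v_{j_\tau}$. Hence $E_{i,r,\tau}\leq Y_{i,r,\tau}$. Both indicators can be computed with $O(d\log q)$ bits, so their difference is cheap. Consequently, so is
$$\frac{2d}q-\sum_r\mu_Z(r)E_{i,r,\tau}=\left(\frac{2d}q-\sum_r\mu_Z(r)Y_{i,r,\tau}\right)+\sum_r\mu_Z(r)\big(Y_{i,r,\tau}-E_{i,r,\tau}\big).$$
Summing over $i$ and $\tau$ and using $2dkK/q\leq\frac12$, we find that $\frac12-E$ is cheap.

\medskip\noindent\emph{The matrix $E(U-\frac12)$.} Suppose that $r$ is good and $E_{i,r}=1$. We claim that, for any given $i'$, the players can find a coordinate where $v$ and $z_{i'}$ differ, using $O(d\log q)$ further bits.

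They compare $\phi_r(v|_{B_a})$ with $\phi_r(z_{i'}|_{B_a})$ for all $a$. If the fingerprints differ on a set, then by additivity they differ on one of its two halves. At most $d$ halvings then lead to a coordinate as claimed.

Suppose instead that the fingerprints agree for all $a$. Since an error occurred, rule (i) did not apply. As $B_0=J$, we get $\phi_r(z_{i'})=\phi_r(v)\neq\phi_r(z_i)$, so $i'\neq i$. The test in rule (ii) now reads
$$\phi_r\big((z_i\oplus z_{i'})|_{B_a}\big)=\phi_r(\xi).$$
Some pair $(a,\xi)$ passes it, because the sequence suits $Z$. Hence Bob used rule (ii). By \eqref{good2}, the pair he took satisfies $\xi=(z_i\oplus z_{i'})|_{B_a}$. His coordinate $j$ therefore has $z_{i'j}\neq z_{ij}=v_j$, and the claim follows.

Let $F_{i,r,i',j}$ be the indicator that $r$ is good, $E_{i,r}=1$, and this search returns $j$. It is cheap, as Alice can announce whether $r$ is good, and it vanishes unless $z_{i'j}\neq v_j$. For each $i'$ we have $\mu_Z(r)E_{i,r}=\mu_Z(r)\sum_jF_{i,r,i',j}$. Since $U-\frac12=\sum_{i'}\left(\frac1{2k}-H_{i'}\right)$, we obtain
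$$E\left(U-\tfrac12\right)=\sum_{i,r,i',j}\mu_Z(r)\,F_{i,r,i',j}\cdot\left([z_{i'j}\neq v_j]\Big(\frac1{2k}-H_{i'}\Big)\right).$$
The last factor is cheap by \eqref{star} and $2d/q\leq1/(2k)$. Thus $E(U-\frac12)$ is cheap, and \eqref{key} completes the proof.
\end{proof}

\section{A lower bound for templates}\label{limits}

The formulation of Theorem~\ref{paths} looks inside the description of each $Q_i$. We show that a construction that does not do so cannot have polynomial size, however large its coupling system may be.

\begin{theorem}\label{lower}
Let $m$ be sufficiently large and $\log^2m\leq k\leq2^{\sqrt m/2}$. Every template for $(k,m,1)$ has $|I|\geq k^{\Omega(\log m)}$, regardless of $\xc(W)$.
\end{theorem}

In this section, tuples are written as $Z=(v_1,\ldots,v_{k-1},z)$. An \emph{online rule} $\Gamma$ assigns a coordinate to each nonempty sequence of binary vectors. It \emph{separates} $Z$ if, for every $i<k$, the vectors $v_i$ and $z$ differ in coordinate $\Gamma(v_1,\ldots,v_i)$. Theorem~\ref{lower} follows from the next two propositions.

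\begin{proposition}\label{rules}
Given a template for $(k,m,1)$, there are $|I|$ online rules such that every $Z\in\cZ$ is separated by one of them.
\end{proposition}

\begin{proof}
Let $N:=|I|$, which is clearly positive. For $Z\in\cZ$ and $\theta\in\RR$, apply the template to the single points $y_i=(v_i,0)$, $i<k$, and $y_k=(z,\theta)$. We obtain a point $P(Z,\theta)\in W$ with these $y_i$, with weights $\lambda_\alpha(Z,\theta)\geq0$, and with $\hat y_\alpha=\lambda_\alpha(Z,\theta)y_i$ for $\alpha\in I_i$.

There are finitely many maps from $\cZ$ to subsets of $I$. Hence there are $\theta'<\theta$ such that $\lambda(Z,\theta')$ and $\lambda(Z,\theta)$ have the same support $S(Z)$ for every $Z$. Choose $\Lambda\geq1$ such that all nonzero entries of these vectors lie between $1/\Lambda$ and $\Lambda$, and put $\eta:=1/(2km^2N\Lambda^2)$.

Define $\Gamma_\alpha(v_1,\ldots,v_i)$ as a coordinate $j$ with the following property, if one exists, and arbitrarily otherwise:
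\begin{equation}\label{ruledef}
z'_j\neq v_{ij}\quad\textrm{for all }Z'=(v_1,\ldots,v_i,v'_{i+1},\ldots,v'_{k-1},z')\in\cZ\textrm{ with }\alpha\in S(Z').
\end{equation}
Fix $Z\in\cZ$. It suffices to find $\alpha\in S(Z)$ for which such a coordinate exists for every $i<k$. Taking $Z'=Z$ in \eqref{ruledef} then shows that $\Gamma_\alpha$ separates $Z$.

Let $Q_i:=[0,1]^m\times\{0\}$ for $i<k$, and let
$$Q_k:=\conv\left(\{(u,\theta):\ u\in\{0,1\}^m\}\cup\{(v_i,\theta-\eta^i):\ i<k\}\right).$$
Let $\delta_i$ be the affine function that gives the Hamming distance to $v_i$ on binary vectors. The function
$$\Phi(y):=f_k-\theta+\sum_{i<k}\eta^i\delta_i(z_i)$$
is nonnegative on $D$, since $y_k=(v_i,\theta-\eta^i)$ forces $z_i\neq v_i$. Dualize the cone constraints in the LP that minimizes $\Phi$ over \eqref{template}. This gives affine functions $L_\alpha$, nonnegative on $Q_i$ for $\alpha\in I_i$, such that
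\begin{equation}\label{dual}
\Phi(y)\geq\sum_{\alpha\in I}\hat L_\alpha(\lambda_\alpha,\hat y_\alpha)\qquad\forall\,(y,\lambda,\hat y)\in W.
\end{equation}

At $P(Z,\theta)$, the left--hand side is zero and all terms on the right are nonnegative. Hence $L_\alpha(y_i)=0$ at this point for all $\alpha\in S(Z)\cap I_i$. Let $\beta_\alpha$ be the coefficient of $f$ in $L_\alpha$. Evaluating \eqref{dual} at $P(Z,\theta')$ and dividing by $\theta'-\theta<0$ gives
$$\sum_{\alpha\in S(Z)\cap I_k}\lambda_\alpha(Z,\theta')\beta_\alpha\geq1.$$
We can thus choose $\alpha\in S(Z)\cap I_k$ with $\beta_\alpha\geq1/(N\Lambda)$.

The function $L_\alpha(\cdot,\theta)$ is nonnegative on the hypercube and vanishes at $z$. Therefore $L_\alpha(u,\theta)=\sum_j\gamma_j[u_j\neq z_j]$ for binary $u$, with all $\gamma_j\geq0$. Fix $i<k$. From $L_\alpha(v_i,\theta-\eta^i)\geq0$, we get a coordinate $j$ with $v_{ij}\neq z_j$ and $\gamma_j\geq\eta^i/(mN\Lambda)$.

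Now let $Z'$ be as in \eqref{ruledef}. At $P(Z',\theta)$, all terms on the right of \eqref{dual} are nonnegative and $\Phi\leq km\eta^{i+1}$. Hence
$$L_\alpha(z',\theta)\leq\Lambda km\eta^{i+1}=\frac{\eta^i}{2mN\Lambda}<\gamma_j.$$
It follows that $z'_j=z_j\neq v_{ij}$, so $j$ satisfies \eqref{ruledef}.
\end{proof}

\begin{proposition}\label{online}
For $k$ and $m$ as in Theorem~\ref{lower}, at least $k^{\Omega(\log m)}$ online rules are needed to separate all tuples in $\cZ$.
\end{proposition}

\begin{proof}
Let $\ell:=\lfloor\frac12\log m\rfloor$, and let $\rho$ be the largest integer with $\ell\rho^22^\rho\leq k-1$. Since $\ell\leq\sqrt k/2$, we have $\rho\geq\frac13\log k\geq5$ for large $m$. Divide $1,\ldots,k-1$ into $\ell$ consecutive phases, and each phase into $\rho$ consecutive blocks of length at least $\rho2^\rho$.

We draw a random tuple as follows. Choose $z$ uniformly. Let $C_1$ be the set of all coordinates, and obtain $C_{a+1}$ from $C_a$ by keeping each element independently with probability $1/2$. Each $v_i$ in phase $a$ agrees with $z$ outside $C_a$ and has fresh uniform bits on $C_a$.

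A coordinate lies in $C_\ell$ with probability at least $2/\sqrt m$, and the coordinates are independent. Hence two given entries of the tuple coincide with probability at most $(1-1/\sqrt m)^m\leq e^{-\sqrt m}$. As $k^2\leq2^{\sqrt m}$, the tuple belongs to $\cZ$ with probability at least $1/2$.

Fix an online rule. When it answers $j$ after reading $v_i$, we say that it \emph{claims} $z_j=1-v_{ij}$. Let $G_a$ be the event that the claims of phase $a$ are consistent with each other, concern only coordinates in $C_a$, and are true on $C_a\setminus C_{a+1}$. If the rule separates the tuple, then $G_1,\ldots,G_\ell$ all occur.

Let the history $\mathcal H_a$ consist of $C_1,\ldots,C_a$, the entries of $z$ outside $C_a$, and the vectors of the earlier phases. The event $G_a$ is determined by $\mathcal H_{a+1}$. We bound $\PP(G_a\mid\mathcal H_a)$ by splitting $G_a$ into two cases.
\begin{itemize}
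\item The claims of the phase involve at least $\rho$ coordinates. Given $\mathcal H_a$ and the vectors of the phase, the entries of $z$ on $C_a$ are still independent and uniform. Each claimed coordinate in $C_a$ therefore has probability $1/4$ of being both wrongly claimed and absent from $C_{a+1}$, independently of the others. This case contributes at most $(3/4)^\rho$.
\item The claims involve fewer than $\rho$ coordinates. Then some block adds no coordinate to those already claimed in the phase. Fix a block, and suppose that the preceding claims of the phase are consistent and involve fewer than $\rho$ coordinates, all in $C_a$. Each vector of the block independently takes all the claimed values with probability at least $2^{-\rho}$. Such a vector forces a new coordinate or an inconsistency. This case contributes at most $\rho(1-2^{-\rho})^{\rho2^\rho}\leq\rho e^{-\rho}$.
\end{itemize}
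For $\rho\geq5$, we have $(3/4)^\rho+\rho e^{-\rho}\leq(4/5)^\rho$. Thus the rule separates the random tuple with probability at most $(4/5)^{\rho\ell}$. At least $\frac12(5/4)^{\rho\ell}=k^{\Omega(\log m)}$ rules are needed.
\end{proof}

\section{Extension to joint chance constraints}\label{extensions}

Let $Q\subseteq\RR^m$ be a binary polytope with at least $k$ vertices. As in \cite[Section~4.1]{angulo}, consider $\kappa$ constraints that must hold together:
\begin{equation}\label{joint}
\min_{1\leq\nu\leq\kappa}\left\{x^\top(\bar a_\nu+A_\nu z)-b_\nu\right\}\geq0\quad\textrm{for all but at most $k-1$ vectors }z\in\VV(Q).
\end{equation}
Let $\sigma_l(x)$ be the sum of the $l$ smallest left--hand sides. Then \eqref{joint} is equivalent to $\sigma_k(x)\geq\sigma_{k-1}(x)$, and $\sigma_k(x)\geq0$ is its Conditional Value--at--Risk approximation. The formulation in \cite{angulo} uses exponentially many inequalities and additional binary variables, even for the hypercube. Both can be avoided.

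\begin{corollary}\label{ccp}
Let $N:=\kappa\,k^{O(\log^2m)}(1+\xc(Q))$. If $Q$ is a path polytope with $N_0$ arcs, we may take $N:=O(\kappa k^5m^2N_0)$ instead.
\begin{enumerate}
\item[(a)] The set $\{(x,\theta)\in\RR^n\times\RR:\ \sigma_k(x)\geq\theta\}$ has an extended formulation with $O(N)$ inequalities.
\item[(b)] For $x\in\{0,1\}^n$, constraint \eqref{joint} is represented exactly by a linear system with $O(N+n)$ inequalities, all of whose additional variables are continuous.
\end{enumerate}
\end{corollary}

\begin{proof}
The polytope
$$\widehat Q:=\conv\bigcup_{\nu=1}^\kappa\left\{(z,\ \bar a_\nu+A_\nu z,\ b_\nu):\ z\in Q\right\}$$
satisfies Assumption~\ref{mixed} with $s=n+1$. The disjunctive formulation of \cite{balas} gives $\xc(\widehat Q)\leq\kappa(1+\xc(Q))$. If $Q$ is a path polytope, so is $\widehat Q$. To see this, take $\kappa$ copies of the digraph with labels $(\zeta_e,A_\nu\zeta_e,0)$ and a common sink, and enter the $\nu$--th copy from a new source through an arc labeled $(0,\bar a_\nu,b_\nu)$.

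Let $S_l$ be the image of $D(\widehat Q,\ldots,\widehat Q)$, with $l$ arguments, under the map $y\mapsto\sum_if_i$. For $l=1$, we read $D(\widehat Q)=\widehat Q$. Then
$$\sigma_l(x)=\min\left\{x^\top a-\beta:\ (a,\beta)\in S_l\right\}.$$
By Theorems~\ref{paths} and~\ref{main}, both $S_k$ and $S_{k-1}$ have formulations with $O(N)$ inequalities. In the dual of the LP for $\sigma_k(x)$, the vector $x$ appears linearly. Requiring a dual solution of value at least $\theta$ proves (a).

For (b), we follow the reformulation in \cite[Section~3.3]{angulo}. Constraint \eqref{joint} holds if and only if $\sigma_k(x)\geq x^\top a-\beta$ for some $(a,\beta)\in S_{k-1}$. Each $a_j$ is bounded on $S_{k-1}$ and each $x_j$ is binary, so four linear inequalities model the product $x_ja_j$ exactly. It remains to apply (a).
\end{proof}

\section{Concluding remarks}\label{conclusions}

Requiring $k$ solutions of binary problems to be distinct increases the extension complexity by at most a quasi--polynomial factor. In particular, if $Q$ has a compact formulation and $k$ is polynomial in $m$, then $\conv(Y_{k,Q})$ admits no exponential lower bound. For the binary all--different polytope and for path polytopes, polynomial size suffices.

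Three questions remain. First, the best exponent of $k$ for templates lies between $\Omega(\log m)$ and $O(\log^2m)$. Second, Theorem~\ref{lower} concerns templates and uses one continuous coordinate. It does not rule out polynomial formulations tailored to a given polytope, and we do not know whether one exists for the $k$ best assignments. Third, Theorem~\ref{main} bounds the size of a formulation whose equations are defined through an affine hull. Unlike Theorem~\ref{paths}, it does not come with an efficient procedure for writing them down.

\end{document}
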